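\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\theoremstyle{remark}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Case}{\mathtt{case}\ }
\newcommand{\Default}{\mathtt{default}}
\newcommand{\Next}{\mathit{next}}

\begin{document}

\title{Only One Way to Do It: the Complexity of Unique Realizers in Synthesis with Uncomputable Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthesis problem asks for a program, called a realizer, that meets a logical specification.
When the program may call uninterpreted functions, it is undecidable whether a realizer exists.
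We ask instead whether there is exactly one, up to equivalence.
We consider total recursion-free programs with one output, and one-sorted quantifier-free specifications without term-level conditionals or integer division.
The theory is that of uninterpreted functions (EUF), alone or with linear real or integer arithmetic.
If the program may use every symbol of the specification, then unique realizability is coNP-complete, and the unique realizer can be built in polynomial time, as a term with shared subterms.
The construction extends to realizable specifications with at most $k$ solutions per input, in time polynomial also in $k$.
With uncomputable symbols, which the program must avoid, unique realizability becomes coNEXPTIME-complete for EUF and for real arithmetic, and undecidable for integer arithmetic.
One uncomputable constant suffices for both lower bounds.
\end{abstract}

\section{Introduction}

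Deductive synthesis turns a logical relation between inputs and an output into a program that provably computes such an output.
Hozzov\'a and Bj{\o}rner~\cite{HB} study this task for recursion-free programs and quantifier-free specifications, modulo uninterpreted functions (EUF) and their combinations with linear real and integer arithmetic (EUFLRA and EUFLIA).
Following~\cite{HKNV}, they distinguish \emph{computable} symbols, which the program may evaluate, from \emph{uncomputable} ones, which it may not.
They also single out \emph{unique realizers} as an opportunity for the solver: when the current set of literals forces the output to equal a computable term, that term can be read off the solver's data structures.

This suggests a question about specifications as a whole.
\emph{How hard is synthesis when there is only one correct program, and can we recognize when this is so?}
The existence of a realizer is undecidable, and there is no computable bound on its size.
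The recent complete calculus of~\cite{HHKW} accordingly guarantees an answer only for realizable specifications.
Uniqueness looks like one more thing to check on top of existence.

We show that, without uncomputables, uniqueness removes the difficulty.
The program we synthesize keeps a table of the function values it has seen and pretends that all other values equal a default.
It solves the specification under this pretence, looks up the values on which that solution depended, and repeats.
Realizability guarantees that the pretended problem has a solution, and uniqueness guarantees that linearly many rounds suffice.
Uncomputables change the picture, because they let a specification obtain uniqueness by asking for the \emph{best} solution.

\paragraph*{Contributions}
We consider total synthesis with one output, for one-sorted quantifier-free specifications without term-level conditionals or integer division.
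Our results, summarized in Table~\ref{tab:results}, are:
\begin{enumerate}
\item A polynomial-time algorithm that constructs the unique realizer of a specification without uncomputables, as a term with sharing (Section~\ref{sec:without}).
It calls no solver.
It also handles realizable specifications with at most $k$ solutions per input, in time polynomial in $k$ as well.
\item A proof that unique realizability without uncomputables is coNP-complete in all three theories (Section~\ref{sec:deciding}).
\item The cost of uncomputables (Section~\ref{sec:with}).
The problem becomes coNEXPTIME-complete for EUF and EUFLRA, and undecidable for EUFLIA.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & no uncomputables & with uncomputables\\
\midrule
EUF, EUFLRA & coNP-complete & coNEXPTIME-complete\\
 & polynomial size & exponential size\\
\midrule
EUFLIA & coNP-complete & undecidable\\
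 & polynomial size & no computable bound\\
\bottomrule
\end{tabular}
\medskip
\caption{Complexity of unique realizability and worst-case size of the unique realizer. Plain realizability is undecidable in every case.}
\label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We work with one non-Boolean sort and a finite signature of uninterpreted function and predicate symbols.
Constants are nullary functions.
The signature is split into computable symbols $\vec c$ and uncomputable symbols $\vec u$, and there is one output variable $y$.
Arithmetic adds numerals, addition, multiplication by numerals, and~$\le$.
We write $\simeq$ for equality and $E[t]$ for the result of substituting $t$ for $y$ in $E$.

A \emph{specification} $\Phi$ is a quantifier-free formula in this language.
A \emph{computable term} contains neither $y$ nor symbols of $\vec u$.
Unlike a specification, it may use the constructor
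\[
\Case C_1:t_1;\ \dots\ \Case C_{m-1}:t_{m-1};\ \Default:t_m,
\]
which may be nested and whose conditions are quantifier-free formulas over $\vec c$.
In EUFLIA it may also use $\lfloor t/m\rfloor$ for a nonzero numeral $m$.
In EUF we assume that $\vec c$ contains a constant $a$, as otherwise there are no computable terms.
Expressions are stored as directed acyclic graphs, with numerals in binary.
The size $|\Phi|$ includes the signature, with arities in unary.
``Exponential'' means $2^{p(|\Phi|)}$ for a polynomial $p$.

We fix the domain $D$ to be $\mathbb Z$ for EUFLIA, $\mathbb Q$ for EUFLRA, and a countably infinite set for EUF.
The same quantifier-free formulas are valid if one uses $\mathbb R$ for EUFLRA and arbitrary domains for EUF.
In all three theories quantifier-free satisfiability is in NP.
This includes formulas with case and division, since each node can be named by a fresh constant.

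An \emph{input} $M$ is an interpretation of $\vec c$ over $D$, and $t^M$ is the value of $t$ in $M$.
An element of $D$ is \emph{named} in $M$ if it is the value of a computable term.
With arithmetic, every element is named by a numeral.

A \emph{cell} is an expression $f(\vec d)$, where $f\in\vec c$ and $\vec d$ is a tuple over $D$.
An input assigns a value to every cell, and a \emph{table} assigns values to finitely many.
Evaluating an expression \emph{reads} one cell for each node headed by a symbol of $\vec c$, and changing other cells does not affect the evaluation.
Two tables are \emph{compatible} if they agree on their common cells.
Pairwise compatible tables are contained in a common input.

In EUF, the elements \emph{reachable} in a table $A$ form the least set that contains the value of a function cell of $A$ whenever it contains its arguments.
They are named in every input containing $A$.
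We use the following partial converse.
\begin{itemize}
\item[(R)] If $A\subseteq M$ and some element is named in $M$ but not reachable in $A$, then some function cell with reachable arguments is missing from $A$.
\end{itemize}
Indeed, otherwise the reachable elements would be closed under all functions of $M$.

\section{Unique Realizability}\label{sec:problem}

\subsection{Solutions and Realizers}

\begin{Definition}[Unique Realizer]
An element $b\in D$ is a \emph{solution} of $\Phi$ in the input $M$ if $\Phi$ holds in $M$ at $y=b$ under every interpretation of $\vec u$.
A \emph{realizer} is a computable term $r$ such that $\Phi[r]$ is valid.
It is \emph{unique} if $r\simeq r'$ is valid for every realizer $r'$.
\emph{Unique realizability} is the problem of deciding whether a given $\Phi$ has a unique realizer.
\end{Definition}

Realizers are the solutions to total function synthesis in the sense of~\cite{HB}.
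Note that unique realizability involves no promise: the answer must be ``no'' both when there are several inequivalent realizers and when there are none.
For comparison, we recall why plain realizability is hard.

\begin{Proposition}[after Gurevich~\cite{Gurevich}]
In each of the three theories it is undecidable whether a specification without uncomputables has a realizer.
\end{Proposition}

\begin{proof}
Satisfiability is undecidable for sentences $\forall y.\theta$, where $\theta$ is quantifier-free and uses only equality and two unary functions~\cite{Gurevich}.
Take $\Phi:=\neg\theta$ and add a constant $a$ to the signature.
If the sentence is unsatisfiable, Herbrand's theorem gives a valid disjunction $\bigvee_i\Phi[t_i]$, and hence a realizer.
Otherwise the sentence has a countable model.
A disjoint union of countably many copies of it is a model with domain $D$, that is, an input without a solution.
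\end{proof}

\begin{Proposition}\label{prop:named}
Let $\Phi$ have no uncomputables.
A realizer $r$ is unique iff, in every input $M$, the only named solution is $r^M$.
\end{Proposition}

\begin{proof}
The value of any realizer is a named solution.
Conversely, if $t^M\ne r^M$ is a solution in $M$, then $\Case\Phi[t]:t;\ \Default:r$ is a realizer that differs from $r$ in $M$.
\end{proof}

\begin{example}
In EUF, a unique realizer does not require unique solutions.
Let $\vec c=\{a,a'\}$ and $\Phi:=a\not\simeq a'\Rightarrow y\not\simeq a'$, a total variant of~\cite[Example~10]{HB}.
Every input has infinitely many solutions, but $a$ is the unique realizer.
\end{example}

\begin{example}[Retraceable walks]\label{ex:walk}
A unique realizer need not choose among a few obvious terms.
Let $\vec c=\{a,f_0,f_1,g,p\}$.
Write $\Next(t)$ for $f_1(t)$ if $p(t)$ holds and for $f_0(t)$ otherwise, so that an atom containing $\Next$ abbreviates a formula with two cases.
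Define
\begin{align*}
P_i&:=g^i(y)\simeq a\land\textstyle\bigwedge_{j<i}g^j(y)\simeq\Next(g^{j+1}(y)),\\
\Phi&:=P_m\lor\textstyle\bigvee_{i<m}\big(P_i\land g(\Next(y))\not\simeq y\big).
\end{align*}
Consider the walk $w_0=a$, $w_{j+1}=\Next(w_j)$.
Then $P_i$ holds iff $y=w_i$ and $g(w_{j+1})=w_j$ for all $j<i$.
So the only solution is the last of $w_0,\dots,w_m$ from which $g$ retraces the walk, and $\Phi$ has a unique realizer.

Now let $D$ be the set of binary words and $a$ the empty word.
Let $f_0,f_1$ append a letter, and let $g$ delete the last one.
By varying $p$ we can make any word of length $m$ the solution, while the value of a case-free term does not depend on $p$.
Hence a list of cases with case-free results, such as~\cite[Algorithm~1]{HB} builds for EUF, needs $2^m$ entries.
Polynomial size requires nesting and sharing.
\end{example}

\subsection{The Main Result}

\begin{Theorem}\label{thm:main}
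For specifications and computable terms as defined in Section~\ref{sec:prelim}, the following hold.
\begin{enumerate}
\item Without uncomputables, unique realizability is coNP-complete for EUF, EUFLRA and EUFLIA.
One can compute in polynomial time a term that is the unique realizer whenever there is one.
\item With uncomputables, unique realizability is coNEXPTIME-complete for EUF and EUFLRA.
The unique realizer can be computed in exponential time.
There are uniquely realizable specifications of size polynomial in $m$ whose realizers need $2^m-2$ nodes.
\item With uncomputables, unique realizability for EUFLIA is many-one complete for differences of recursively enumerable sets.
The size of unique realizers has no computable bound.
\end{enumerate}
The lower bounds in 2) and 3) hold when $\vec u$ is a single constant.
\end{Theorem}

Part 1 follows from Propositions~\ref{prop:synthesis} and~\ref{prop:conp}, part 2 from Propositions~\ref{prop:upper} and~\ref{prop:lower}, and part 3 from Proposition~\ref{prop:lia}.

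\section{Synthesis without Uncomputables}\label{sec:without}

In this section $\Phi$ has no uncomputables.
We let $n$ be the number of its nodes headed by a symbol of $\vec c$ of positive arity.

\subsection{Certificates}

For an input $M$ and $b\in D$, let $A(M,b)$ be the restriction of $M$ to all nullary cells and to the at most $n$ other cells that $\Phi$ reads at $y=b$.
In any input $M'\supseteq A(M,b)$ the evaluation proceeds in the same way, so $A(M',b)=A(M,b)$.

\begin{Definition}[Certificate, Ambiguity]
A \emph{certificate} is a pair $\langle A(M,b),b\rangle$ where $b$ is a named solution in $M$.
The specification is \emph{$k$-ambiguous} if there are no $k+1$ distinct certificates with pairwise compatible tables.
It is \emph{solvable} if every input has a named solution.
\end{Definition}

Realizable specifications are solvable.
Relating ambiguity to uniqueness takes some care in EUF, since an element that is named in one input need not be named in another.

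\begin{Proposition}\label{prop:ambiguity}
If every input has at most $k$ solutions, then $\Phi$ is $k$-ambiguous.
If $\Phi$ has a unique realizer, then it is $1$-ambiguous.
\end{Proposition}

\begin{proof}
Take certificates $\langle A_i,b_i\rangle$ with pairwise compatible tables, and an input $M$ containing all the $A_i$.
Each $b_i$ is a solution in $M$.
As $A_i=A(M,b_i)$, distinct certificates have distinct $b_i$.
This proves the first claim.
By Proposition~\ref{prop:named}, the second claim follows once we know that each $b_i$ is named in $M$.
With arithmetic this is automatic.

For EUF, let $r$ be the unique realizer and $m$ its number of nodes.
We show that $b$ is reachable in $A$ for every certificate $\langle A,b\rangle$.
Suppose not, and let $R$ be the set of elements reachable in $A$.
By (R), some function cell $f(\vec d)$ with $\vec d$ over $R$ is missing from $A$.
The arity of $f$ is positive, as $A$ contains all nullary cells.
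Choose distinct elements $z_1,\dots,z_m$ that differ from $b$ and do not occur in $A$, and put $z_{m+1}:=b$.
Extend $A$ to an input $M'$ by
\[
f(\vec d):=z_1,\qquad f(z_i,\dots,z_i):=z_{i+1}\quad(1\le i\le m),
\]
giving all other missing function cells the value of $a$ and completing the predicates arbitrarily.
Then $b$ is a named solution in $M'$.

By induction on $j\le m$, a case-free term of depth at most $j$ has its value in $R\cup\{z_1,\dots,z_j\}$.
Indeed, constants (depth $0$) have values in $R$.
A cell with arguments in $R\cup\{z_1,\dots,z_{j-1}\}$ either lies in $A$, in which case its arguments and value lie in $R$, or has one of the values $a^{M'},z_1,\dots,z_j$.
Resolving the cases of $r$ in $M'$ leaves a case-free term of depth at most $m$.
So $r^{M'}\ne b$, contradicting Proposition~\ref{prop:named}.
\end{proof}

\subsection{Solving by Default Completion}

We first describe what the synthesized program does at run time.
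The \emph{default} for a function cell is $0$ with arithmetic and the value of $a$ in EUF.
The default for a predicate cell is $\bot$.
For a table $T$ containing the nullary cells, let $T^*$ be the input that extends $T$ by defaults.

Algorithm~\ref{alg:run} knows a part $T$ of the actual input $M$, and solves the specification in $T^*$.
If the solution relies only on cells of $T$, it is a solution in $M$ as well.
Otherwise the algorithm replaces the defaults it relied on by their actual values.

\begin{algorithm}
Given a solvable $\Phi$ and access to an input $M$, return a solution in $M$.
\begin{enumerate}
\item Let $T$ be the restriction of $M$ to the nullary cells.
\item Choose a named solution $b$ in $T^*$.
\item Let $Q$ be the set of cells of $A(T^*,b)$ that are not in $T$. If $Q=\emptyset$, return $b$.
\item Add the cells of $Q$ to $T$, with their values in $M$, and go to step 2.
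\end{enumerate}
\caption{Solving by Default Completion\label{alg:run}}
\end{algorithm}

Call one execution of steps 2--4 a \emph{round}.
The analysis uses the principle that competing certificates must conflict in some cell, which is familiar from decision tree complexity~\cite{BI,Tardos}.

\begin{Proposition}[Termination of Algorithm~\ref{alg:run}]\label{prop:rounds}
Let $\Phi$ be solvable and $k$-ambiguous.
For all choices in step 2, Algorithm~\ref{alg:run} returns a solution in $M$ within $kn+1$ rounds.
It reads at most $kn(n+1)/2$ non-nullary cells of $M$.
\end{Proposition}

\begin{proof}
Step 2 is possible because $T^*$ is an input.
If $b$ is returned, then $A(T^*,b)\subseteq T\subseteq M$, so $b$ is a solution in $M$.

Consider the rounds that do not return.
Let $T_j$ be the table at the start of round $j$, let $\langle A_j,b_j\rangle$ be the certificate with $A_j=A(T_j^*,b_j)$, and let $Q_j\neq\emptyset$ be the set from step 3.
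For $i<j$, all cells of $A_i$ are in $T_j$, and no cell of $Q_j$ is.
Thus the certificates are distinct and the sets $Q_j$ are pairwise disjoint.

Suppose $i<j$ and that $A_i$ and $A_j$ disagree on a cell $e$.
As $e$ is in $T_j$, the table $A_j$ agrees with $M$ on $e$.
Hence $A_i$ does not, which is possible only if $e\in Q_i$.
Now $A_j$ has at most $n-|Q_j|$ non-nullary cells outside $Q_j$, and each belongs to at most one $Q_i$.
So $A_j$ is incompatible with at most $n-|Q_j|$ earlier tables $A_i$.

Color the rounds in order, giving round $j$ the least number $\gamma_j\ge0$ not used by an earlier round with an incompatible table.
Then $\gamma_j\le n-|Q_j|\le n-1$.
Rounds of the same color have pairwise compatible tables, so each color occurs at most $k$ times.
Therefore at most $kn$ rounds do not return, and
\[
\sum_j|Q_j|\le\sum_j(n-\gamma_j)\le k\sum_{\gamma=0}^{n-1}(n-\gamma)=\frac{kn(n+1)}2.\qedhere
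\]
\end{proof}

\begin{example}
Consider a one-step version of Example~\ref{ex:walk}:
\[
\big(y\simeq a\land g(f(y))\not\simeq a\big)\lor\big(g(y)\simeq a\land y\simeq f(g(y))\big).
\]
Let $a=0$, and let both $f$ and $g$ swap $0$ and $1$.
In the first round, $f$ and $g$ are constantly $0$ in $T^*$, and the solution is $0$.
We look up $f(0)=g(0)=1$.
In the second round the solution is $1$, and we look up $f(1)=g(1)=0$.
The third round finds $1$ again, needs no new cell, and returns.
\end{example}

\subsection{A Synthesis Algorithm}

We now unroll Algorithm~\ref{alg:run} into a term.
A \emph{symbolic table} $L$ is a list of applications $f(\vec t)$, where $f\in\vec c$ has positive arity and $\vec t$ are computable terms.
In an input $M$ it \emph{denotes} the restriction $T$ of $M$ to the nullary cells and the cells $f(\vec t^M)$.
If $f(\vec t_1),\dots,f(\vec t_l)$ are its entries for a function $f$, and $\delta$ is the default term $0$ or $a$, let $f^L(\vec s)$ be
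\[
\Case\vec s\simeq\vec t_1:f(\vec t_1);\ \dots\ \Case\vec s\simeq\vec t_l:f(\vec t_l);\ \Default:\delta .
\]
For a predicate, let $p^L(\vec s):=\bigvee_i(\vec s\simeq\vec t_i\land p(\vec t_i))$.
For a subexpression $E$ of $\Phi$, we obtain $E^L$ by replacing each $f\in\vec c$ of positive arity by $f^L$.
The value of $E^L[t]$ in $M$ is then the value of $E$ in $T^*$ at $y=t^M$.

It remains to implement step 2.
The choice of defaults makes this easy: polynomially many candidates suffice.
For arithmetic we obtain them by the classical test point method~\cite{FR}.

\begin{Proposition}[Candidates]\label{prop:candidates}
From $\Phi$ and $L$ one can construct a nonempty list $Y_L$ of computable terms, in time polynomial in $|\Phi|$ and the number of entries of $L$, with the following property.
Suppose that $L$ denotes in $M$ a table $T$ arising in Algorithm~\ref{alg:run}.
Then $t^M$ is named in $T^*$ for every $t\in Y_L$.
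If $T^*$ has a named solution, then one of these values is a solution in $T^*$.
\end{Proposition}

\begin{proof}
The construction refers to the terms in $L$ without copying them.

\emph{EUF.}
Let $Y_L$ consist of the constants of $\vec c$ and the function entries of $L$.
Their values form the set $V$ of values of the function cells of $T$.
Every function of $T^*$ takes its values in $V$, so $V$ contains all elements named in $T^*$.
Conversely, every element of $V$ is reachable in $T$.
This holds after step 1.
It is preserved by a round, because $b\in V$, and hence all arguments of the cells in $Q$ lie in $V$.
So $V$ is exactly the set of elements named in $T^*$.

\emph{Arithmetic.}
All elements are named.
Write the arithmetic atoms of $\Phi$ as $s\le0$ or $s\simeq0$.
For each subterm $s$ we define a numeral $\alpha_s$ and a computable term $\beta_s$:
\begin{itemize}
\item $(\alpha_y,\beta_y):=(1,0)$, and $(\alpha_s,\beta_s):=(0,s)$ for numerals and constants;
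\item sums and multiples are taken componentwise;
\item for $s=f(s_1,\dots,s_l)$ we set $\alpha_s:=0$, with $\beta_s:=f^L(\beta_{s_1},\dots,\beta_{s_l})$ if all $\alpha_{s_j}$ are zero, and $\beta_s:=0$ otherwise.
\end{itemize}
The $\alpha_s$ depend only on $\Phi$ and have polynomially many bits.
A \emph{breakpoint} is an expression $\rho=(t-\beta_s)/\alpha_s$, where $\alpha_s\ne0$ and $t$ is either $0$ or an argument of an entry of $L$.

Let $b\in D$ differ from the values of all breakpoints in $M$.
We claim that in $T^*$, at $y=b$, each subterm $s$ has the value $\alpha_sb+\beta_s^M$.
In the induction only applications need attention.
If an argument $s_j$ has $\alpha_{s_j}\neq0$, its value differs from all arguments occurring in $T$, so the application takes the default value.
Otherwise the arguments have the values $\beta_{s_j}^M$.
This proves the claim, and shows likewise that each predicate atom has the same truth value for all such $b$.
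Every non-constant function $b\mapsto\alpha_sb+\beta_s^M$ has its zero at a breakpoint.
Hence the truth value of $\Phi$ in $T^*$ is constant on each of the open intervals into which the breakpoints cut the line.

For EUFLRA, let $Y_L$ consist of $0$, $\rho\pm1$ and $(\rho+\rho')/2$, for all breakpoints $\rho,\rho'$, including $\rho=\rho'$.
For EUFLIA, let it consist of $0$, $\lfloor\rho\rfloor$ and $\lfloor\rho\rfloor\pm1$.
The values of these terms include every breakpoint that lies in $D$, and a point of every interval that meets $D$.
\end{proof}

\begin{algorithm}
Given $\Phi$ without uncomputables and $k\ge1$, return a computable term.
\begin{enumerate}
\item Let $L$ be the empty list.
\item For $i=1,\dots,kn+1$:
\begin{enumerate}
\item Let $t_1,\dots,t_m$ be the list $Y_L$, and let $r_i$ be\\
$\Case\Phi^L[t_1]:t_1;\ \dots;\ \Default:t_m$.
\item For each of the $n$ applications $f(s_1,\dots,s_l)$ in $\Phi$, form $f(s_1^L[r_i],\dots,s_l^L[r_i])$. Then append all of these to $L$.
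\end{enumerate}
\item Return $\Case\Phi[r_1]:r_1;\ \dots;\ \Default:r_{kn+1}$.
\end{enumerate}
\caption{Synthesis for Bounded Ambiguity\label{alg:synth}}
\end{algorithm}

\begin{Proposition}[Correctness of Algorithm~\ref{alg:synth}]\label{prop:synthesis}
Algorithm~\ref{alg:synth} runs in time polynomial in $|\Phi|$ and $k$.
If $\Phi$ is solvable and $k$-ambiguous, it returns a realizer.
In particular, it does so if $\Phi$ is realizable and has at most $k$ solutions per input, or if $k=1$ and $\Phi$ has a unique realizer.
\end{Proposition}

\begin{proof}
The list $L$ never has more than $n(kn+1)$ entries.
Each iteration therefore adds polynomially many nodes to the graph built so far.

Fix an input $M$.
By Proposition~\ref{prop:candidates} and induction on $i$, there is a run of Algorithm~\ref{alg:run} such that, up to and including the round that returns, the list $L$ at the start of iteration $i$ denotes $T_i$ and $r_i^M=b_i$.
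By Proposition~\ref{prop:rounds}, one of $r_1^M,\dots,r_{kn+1}^M$ is thus a solution in $M$, and the returned term selects a solution.
The last sentence follows from Proposition~\ref{prop:ambiguity}.
\end{proof}

\subsection{Deciding Uniqueness}\label{sec:deciding}

Algorithm~\ref{alg:synth} returns a term for every specification.
To decide unique realizability, it suffices to test that term.

\begin{Proposition}\label{prop:conp}
Without uncomputables, unique realizability is coNP-complete in each of the three theories.
\end{Proposition}

\begin{proof}
Let $r$ be the output of Algorithm~\ref{alg:synth} for $k=1$, and let $F:=\Phi\land y\not\simeq r$.
By Propositions~\ref{prop:named} and~\ref{prop:synthesis}, $\Phi$ has no unique realizer iff $\neg\Phi[r]$ is satisfiable, or $F$ holds at a named element of some input.
The first condition is in NP.
With arithmetic, the second is just satisfiability of $F$.

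In EUF, the second condition holds iff there are a table $A$ with at most $|F|+1$ cells and an element $b$ reachable in $A$, such that $F$ evaluates to true at $y=b$ reading only cells of $A$.
Such a table clearly suffices.
Conversely, suppose $F$ holds at a named element $b$ of $M$, and restrict $M$ to the cells read.
If $b$ is not reachable in this table, use (R) to add one missing cell with reachable arguments, and give it the value $b$.
Up to renaming elements, $A$ and $b$ can be guessed and checked in polynomial time.

For hardness, let $\psi$ be a propositional formula over nullary computable predicates.
Then $\psi\land y\simeq a$ has a unique realizer iff $\psi$ is valid.
\end{proof}

\begin{Remark}\label{rem:bounded}
Plain realizability can be decided whenever the number of solutions per input is bounded, even if the bound is not given.
Search for $k\ge1$ such that $\bigwedge_{i\le k}\Phi[y_i]\land\bigwedge_{i<j\le k}y_i\not\simeq y_j$ is unsatisfiable, with fresh $y_0,\dots,y_k$.
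Then test whether the output of Algorithm~\ref{alg:synth} is a realizer.
\end{Remark}

\begin{Remark}\label{rem:limits}
The polynomial bound is unlikely to extend to arbitrarily many outputs or to partial functions.
If a circuit $\pi$ permutes bit strings, then the unique realizer for $\vec y$ in $\pi(\vec y)=\vec x$ inverts $\pi$.

For partial functions, let $\chi(\vec x,\vec z)$ be a propositional formula with at most one satisfying $\vec z$ for each $\vec x$.
Regard $\vec x$ as nullary predicates.
Specify in EUF that each $h_j(y)$ is $a$ or $a'$, that $y\simeq g(h_1(y),\dots,h_m(y))$, and that $\chi$ holds with $h_j(y)\simeq a'$ in place of $z_j$.
Each input has at most one solution.
If $a=0$, $a'=1$, and $g$ and the $h_j$ encode and decode binary numbers, there is a solution iff $\exists\vec z.\chi$.
Polynomial-size preconditions for the maximal partial solutions of~\cite{HB} would thus give $\mathrm{UP}\subseteq\mathrm{P/poly}$.
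\end{Remark}

\section{Synthesis with Uncomputables}\label{sec:with}

\subsection{Universal Projection}

For EUF and EUFLRA, uncomputables can be projected away by computing covers~\cite{GM,CGGMR,GGK}.
The next construction follows the combined cover algorithm of~\cite{CGGMR}.
We give a proof because we need a single-exponential time bound also for EUFLRA.

\begin{Proposition}\label{prop:projection}
In EUF and EUFLRA, one can compute from $\Phi$, in exponential time, a specification $\Psi$ without uncomputables such that $\Psi\Rightarrow\Phi$ is valid and $\Psi$ has the same realizers as $\Phi$.
\end{Proposition}

\begin{proof}
\emph{Patterns.}
Introduce a variable $v_s$ for $s=y$ and for each subterm $s$ of $\Phi$.
The \emph{pattern} of a model of $\neg\Phi$ records the truth values of the predicate atoms and, for each pair of these terms, which of $<,=,>$ holds (in EUF, which of $=,\ne$).
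We list all patterns in exponential time by testing each candidate for satisfiability.

For a pattern $P$, let $\lambda_P$ be the conjunction of the recorded relations between the $v_s$ and of the linear equations that define $v_s$ when $s$ is a numeral, sum or multiple.
A solution $\sigma$ of $\lambda_P$ \emph{prescribes} the value $\sigma(v_y)$ for $y$.
For each application $f(\vec s)$ in $\Phi$, computable or not, it also prescribes the value of $f$ at $\sigma(v_{\vec s})$.
This is $\sigma(v_{f(\vec s)})$ for a function and the recorded truth value for a predicate.
The prescriptions are consistent, since $\sigma$ satisfies the same equalities as the model from which $P$ came.
Any interpretation obeying them gives each subterm $s$ the value $\sigma(v_s)$, and so falsifies $\Phi$.

\emph{Known variables.}
We mark some variables $v$ as \emph{known} and assign to them terms $t_v$ over $\vec c\cup\{y\}$.
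Initially only $v_y$ is known, with the term $y$.
We apply the following rules to unknown variables for as long as possible.
\begin{enumerate}
\item[(a)] If the equations of $\lambda_P$ imply that $v$ equals an affine function of known variables (in EUF, a known variable), mark $v$ and assign the corresponding term.
\item[(b)] If $f\in\vec c$ and the variables $v_{\vec s}$ are known, with terms $\vec t$, mark $v_{f(\vec s)}$ and assign $f(\vec t)$.
\end{enumerate}
Let $\vec w$ be the variables that remain unknown.
Conjoin a quantifier-free equivalent of $\exists\vec w.\lambda_P$ with literals stating the prescriptions for all applications of computable symbols whose arguments are all known.
By rule (b), only known variables occur.
Let $\pi_P$ be the result of replacing each $v$ by $t_v$, and put $\Psi:=\bigwedge_P\neg\pi_P$.

\emph{Time.}
In EUF, we eliminate $\vec w$ by dropping the literals in which they occur.
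In EUFLRA, Gaussian elimination leaves equations between known variables and a system $B\vec w<\vec e$, where $\vec e$ is affine in the known variables.
By Carver's transposition theorem~\cite[Section~7.8]{Schrijver}, this system is solvable iff $\vec\mu^{\top}\vec e>0$ for all nonzero $\vec\mu\ge0$ with $\vec\mu^{\top}B=0$.
It suffices to take one $\vec\mu$ on each extreme ray of this cone.
Such a ray is determined by its support, and is computed from it by linear algebra.
So the total time is exponential.

\emph{Correctness.}
Take a model of $\neg\Phi$ with pattern $P$.
The values of the subterms satisfy $\lambda_P$.
By induction on the rules, the term assigned to a known $v_s$ has the same value as $s$.
So the model satisfies $\pi_P$.
Thus $\Psi\Rightarrow\Phi$ is valid, and realizers of $\Psi$ realize $\Phi$.

Conversely, let $r$ realize $\Phi$, and suppose that an input $M$ satisfies $\pi_P[r]$.
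Give each known variable $v$ the value of $t_v[r]$ in $M$.
Let $X$ be the finite set of arguments of the cells that $r$ reads in $M$.
We claim that the assignment extends to a solution $\sigma$ of $\lambda_P$ in which no unknown variable has its value in $X$.

In EUF, rule (a) ensures that no unknown variable is equated with a known one, so we can use fresh elements.
In EUFLRA, the extensions form a nonempty open subset of the affine space $H$ defined by the equations and the known values.
Suppose an unknown $w$ were constant on $H$.
Then $w$ would vanish on all solutions of the homogeneous equations whose known coordinates vanish.
The equations would then make $w$ an affine function of the known variables, and rule (a) would apply.
So the conditions $w=d$, for $w$ unknown and $d\in X$, define finitely many proper affine subspaces of $H$.
These cannot cover a nonempty open subset, which proves the claim.

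Modify $M$ and interpret $\vec u$ so as to obey the prescriptions of $\sigma$.
For computable symbols, $M$ already obeys those with known arguments, because it satisfies $\pi_P[r]$.
The others concern cells with an argument outside $X$, which $r$ does not read.
Hence $r$ keeps its value $\sigma(v_y)$, and $\Phi[r]$ is false, a contradiction.
\end{proof}

\begin{Proposition}\label{prop:upper}
In EUF and EUFLRA, unique realizability is in coNEXPTIME, and unique realizers can be computed in exponential time.
\end{Proposition}

\begin{proof}
Apply Propositions~\ref{prop:synthesis} and~\ref{prop:conp} to $\Psi$.
\end{proof}

Every solution of $\Psi$ is a solution of $\Phi$.
So in these two theories Remark~\ref{rem:bounded} also extends to specifications with uncomputables.

\subsection{Lower Bounds for EUF and EUFLRA}

A typical use of uncomputables in~\cite{HB} is to ask for an optimal output, by writing $\varphi[y]\land(\varphi[u]\Rightarrow y\preceq u)$.
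We show that this idiom, with one constant $u$, accounts for the whole exponential.

\begin{Proposition}\label{prop:lower}
In EUF and EUFLRA, unique realizability is coNEXPTIME-hard, even for specifications with one uncomputable constant and at most one solution per input.
Some uniquely realizable specifications of this kind have size polynomial in $m$ and no realizer with fewer than $2^m-2$ nodes.
\end{Proposition}

\begin{proof}
A dependency quantified Boolean formula (DQBF) consists of a propositional formula $\chi(x_1,\dots,x_m,z_1,\dots,z_l)$ and sets $J_1,\dots,J_l\subseteq\{1,\dots,m\}$.
It is true if each $z_i$ can be replaced by a function of $(x_j)_{j\in J_i}$ so that $\chi$ holds for all $\vec x$.
Deciding this is NEXPTIME-complete~\cite{PRA}.

Our computable symbols are constants $a,a'$, unary functions $f,h_1,\dots,h_m$, an $m$-ary function $g$, and predicates $p_1,\dots,p_l$.
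Let $\#t$ be the number whose $j$th binary digit is the truth value of $h_j(t)\simeq a'$.
The comparisons of such numbers used below have quantifier-free definitions of polynomial size.
Let $G[t]$ state that
\begin{itemize}
\item each $h_j(t)$ equals $a$ or $a'$, and $t\simeq g(h_1(t),\dots,h_m(t))$;
\item $\chi$ holds with $h_j(t)\simeq a'$ in place of $x_j$ and $p_i((h_j(t))_{j\in J_i})$ in place of $z_i$.
\end{itemize}
With $\vec u=\{u\}$, define
\begin{align*}
S&:=a\not\simeq a'\land G[a]\land\#a=0,\\
N[t]&:=G[f(t)]\land\#f(t)=\#t+1,\\
\varphi[t]&:=G[t]\land\neg N[t]\land\#t<2^m-1,\\
\Phi&:=(\neg S\land y\simeq a)\\
&\qquad\lor\big(S\land\varphi[y]\land(\varphi[u]\Rightarrow\#y\le\#u)\big).
\end{align*}

If $S$ fails, the only solution is $a$.
Suppose $S$ holds.
Then an element satisfying $G$ is determined by its number.
Let $i$ be least such that $N[f^i(a)]$ fails.
We have $i\le2^m-1$, and for $j\le i$ the element $f^j(a)$ satisfies $G$ and has the number $j$.
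If $i<2^m-1$, then $f^i(a)$ satisfies $\varphi$ and no element with a smaller number does, so $f^i(a)$ is the only solution.
If $i=2^m-1$, then no element satisfies $\varphi$ and there is no solution.
In this last case $p_1,\dots,p_l$ witness that the DQBF is true.

Hence, if the DQBF is false, we obtain a realizer by testing $\neg S$ and then $\neg N[f^j(a)]$ for $j=0,\dots,2^m-2$.
It is unique because solutions are.
Now suppose that the DQBF is true.
We may assume $\mathbb N\subseteq D$.
Consider the input $M_0$ in which $a=0$, $a'=1$, $f$ is the successor, the $h_j$ give binary digits, $g$ assembles them, and the predicates are the witnessing functions.
There $i=2^m-1$, so $\Phi$ has no realizer.

For the size bound, take $l=0$ and $\chi:=\neg(x_1\land\dots\land x_m)$, which is a false DQBF.
The solution in $M_0$ is now $2^m-2$.
For any $j<2^m-2$, changing the single cell $f(j)$ to $j$ changes the solution to $j$.
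A realizer must therefore read all these cells in $M_0$, and each node reads at most one cell.
\end{proof}

\subsection{EUFLIA}

Over the integers, covers need not exist~\cite{CGGMR,HB}, so the argument for Proposition~\ref{prop:upper} is unavailable.
No other argument can replace it.

\begin{Proposition}\label{prop:lia}
In EUFLIA, unique realizability is many-one complete for differences of recursively enumerable sets, and the size of unique realizers has no computable bound.
Both hold already with one uncomputable constant.
\end{Proposition}

\begin{proof}
Having a realizer and having two inequivalent realizers are both recursively enumerable properties.
This gives membership.

For hardness we use deterministic two-counter machines started with empty counters, whose halting problem is complete for recursively enumerable sets~\cite{Minsky}.
Read the values of computable unary functions $q,f_1,f_2$ at $t$ as a configuration, consisting of a state and two counters.
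For a machine $\mathcal A$, let the quantifier-free formula $G_{\mathcal A}[t]$ state that this configuration is the initial one if $t=0$, and is the successor of the configuration at $t-1$ otherwise.
Halting configurations have no successor.
So $G_{\mathcal A}[0],\dots,G_{\mathcal A}[j]$ all hold iff $\mathcal A$ runs for at least $j$ steps and the input records these steps.

Put $\varphi[t]:=t\ge0\land\neg G_{\mathcal A}[t]$ and
\[
\Phi_1:=\varphi[y]\land(\varphi[u]\Rightarrow y\le u).
\]
The only possible solution is the least $j\ge0$ at which $G_{\mathcal A}$ fails.
If $\mathcal A$ does not halt, an input recording its run has no solution.
If $\mathcal A$ halts after $m$ steps, then testing $j=0,\dots,m+1$ gives a unique realizer.
On an input recording the run the solution is then $m+1$, and changing $q(j)$ for any one $j\le m$ changes it to $j$.
So every realizer has more than $m$ nodes.
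A computable size bound would therefore decide halting.

For a second machine $\mathcal B$ with halting state $q_h$, let $\Phi_2$ be
\[
y\simeq-1\lor\big(y\ge0\land q(y)\simeq q_h\land(0\le u\le y\Rightarrow G_{\mathcal B}[u])\big).
\]
The term $-1$ is a realizer.
If $\mathcal B$ does not halt, there are no other solutions.
If it halts after $m$ steps, then $\Case\bigwedge_{j=0}^mG_{\mathcal B}[j]:m;\ \Default:-1$ is an inequivalent realizer.

With a fresh computable constant $x$, the specification $(x\simeq0\land\Phi_1)\lor(x\not\simeq0\land\Phi_2)$ thus has a unique realizer iff $\mathcal A$ halts and $\mathcal B$ does not.
\end{proof}

\section{Related Work}

\paragraph*{Synthesis}
Our problem statement comes from~\cite{HB}, and uncomputable symbols from~\cite{HKNV}.
Hajdu et al.~\cite{HHKW} give a superposition calculus that finds a realizer whenever one exists.
It applies to general first-order specifications, but it is not a decision procedure.
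Caulfield et al.~\cite{CRST} prove that syntax-guided synthesis modulo EUF is undecidable.
They isolate an EXPTIME-complete fragment by restricting the shape of clauses and excluding conditionals from programs.
Our restriction is on the number of realizers, and leaves the Boolean structure of the specification free.
For pure Presburger arithmetic, where realizability is decidable, the complexity of synthesis is studied in~\cite{ABCZ}.

\paragraph*{Unique definitions}
The procedure of~\cite[Section~V]{HB} extracts a term equal to $y$ from one conjunction of literals.
The existence of such terms for implicitly defined variables is the Beth property used in~\cite{CGGMR}.
Consider EUF or EUFLRA without uncomputables, and assume at most one solution per input.
Applying the Beth property to each disjunct of a disjunctive normal form yields finitely many candidates, so bare decidability in this special case can be derived from earlier work.
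That route is inherently exponential, by Example~\ref{ex:walk}.
Our polynomial bound comes from using the existence of solutions on inputs other than the actual one.
In Boolean synthesis, Juba and Meel~\cite{JM} learn uniquely defined functions with an NP oracle, provided that they have small circuits.
The difficulty there is the number of outputs, while here it is the access to uninterpreted functions.

\paragraph*{Certificates and oracles}
Bounding the number of queries by letting certificates conflict goes back to work on generic oracles and query complexity, in particular~\cite{BI,Tardos}.
The quadratic bound in Proposition~\ref{prop:rounds} is of that kind.
The classical argument chooses a certificate consistent with the answers so far, which is an NP search.
Default completion avoids this search, and keeps all queries at elements that the program can name.
Algorithm~\ref{alg:run} also resembles the loop for satisfiability modulo oracles in~\cite{PRS}, whose termination is proved there for finite oracle domains.

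\paragraph*{Projections}
Cover algorithms for EUF and EUFLRA are due to~\cite{GM,CGGMR}, and~\cite{GGK} gives single-exponential algorithms for EUF.
Proposition~\ref{prop:projection} is a variant of these.

\section{Conclusions}

We determined the complexity of unique realizability for total, single-output synthesis from one-sorted quantifier-free specifications without term-level conditionals or integer division.
Without uncomputables, the unique realizer can be written down in polynomial time, and only checking it is coNP-hard.
A single uncomputable constant costs one exponential in EUF and EUFLRA, and destroys decidability in EUFLIA.

We have not implemented Algorithm~\ref{alg:synth}, and its polynomial has not been optimized.
An implementation could check after each iteration whether the terms built so far already give a realizer.
We leave open the case of several sorts, and whether the polynomial bound holds in all three theories for every fixed number of outputs.

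\end{document}
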